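# Linear models of polylogarithmic size for convex multi-objective programming problems with analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract** A polyhedron that approximates the nondominated set of a convex problem with $p$ objectives within $\varepsilon$ may need of the order of $\varepsilon^{-(p-1)/2}$ facets. We ask how small a multi-objective linear programme of the same accuracy can be if it may have additional variables. We consider a fixed problem whose variables lie in a box, whose objectives and constraints are convex near that box, and which has a Slater point. If these functions are real analytic, $O((\log\frac1\varepsilon)^c)$ linear constraints suffice, where $c$ depends only on the number of variables. If they are polynomials, of any degree and in any number of variables, $O(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^3)$ constraints suffice, which is optimal up to the last factor. The constants depend on the problem, but no assumption on curvature is made. We obtain a version of Benson's algorithm that solves only linear programmes and linearizes the problem at correspondingly few points. For infinitely differentiable data the size is $\varepsilon^{-o(1)}$, and a polylogarithmic bound can fail.

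**Keywords** Multi-objective optimization · Convex optimization · Polyhedral approximation · Extended formulation · $\varepsilon$-nondominated point

## 1 Introduction

A multi-objective programme asks for the simultaneous minimization of $p$ functions. Its solution is the nondominated set, which displays the trade-offs available to a decision maker. For a multi-objective linear programme (MOLP) this set is a union of faces of a polyhedron, and Benson's algorithm [3] computes it in objective space. For a nonlinear problem it is usually curved, and an error $\varepsilon$ has to be accepted.

Ehrgott, Shao and Schöbel [6] carried Benson's algorithm over to convex problems. They replace the nonlinear problem by an MOLP, its linearization at a weakly efficient solution. This MOLP need only be accurate near one point, so it supplies one cut and is then discarded. They asked how the effort grows as $\varepsilon$ decreases, and they showed that their construction depends on differentiability. Later algorithms dispense with differentiability [10], and a bound of $O(\varepsilon^{-(p-1)/2})$ cuts is known for a norm-minimizing variant [1]. This order cannot be improved, because a piece of a sphere requires that many facets.

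In this paper we look for a single MOLP that is accurate everywhere. Since it may have additional variables, it can have far fewer constraints than its image has facets. Ben-Tal and Nemirovski [2] showed that $O(\log\frac1\varepsilon)$ inequalities can replace a second-order cone constraint. By theorems of Scheiderer, such constraints represent closed convex semialgebraic sets in the plane [13], and compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature [14]. Polylogarithmic constructions are also known for bounded parts of the exponential cone [18] and for certain cyclic polytopes [4]. These results rest on a special formula, on dimension two, or on algebraic data with positive curvature.

We prove that analyticity is enough. Suppose that the variables lie in a box, that the data are convex and real analytic near it, and that there is a Slater point. Then the problem can be replaced, within $\varepsilon$, by an MOLP of size polylogarithmic in $1/\varepsilon$. The Hessians may be singular on arbitrary sets. For polynomial data the size is $(\log\frac1\varepsilon)^{1+o(1)}$, whatever the degree and the numbers of variables and objectives. Thus the dependence on $\varepsilon$ found in [2] for convex quadratics holds, up to iterated logarithms, for all convex polynomials. These statements concern a fixed problem as $\varepsilon\to0$. Unlike those in [2], our constants are not polynomial in the dimension.

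In Sect. 2 we give definitions and state the main theorem. In Sect. 3 we review nonnegative factorizations and prove a rule for matrix products. Section 4 contains the central step, a factorization of the linearization error of a convex polynomial. In Sect. 5 we construct the MOLP, give the algorithm and discuss examples. In Sect. 6 we prove lower bounds. We conclude in Sect. 7.

## 2 Convex multi-objective programmes and linear models

For vectors, $\leqq$ and $<$ are meant componentwise, $\mathbb R^p_\geqq$ is the nonnegative orthant, $e=(1,\dots,1)^T$, and $|\cdot|$ is the Euclidean norm. Logarithms are to base 2. Throughout, $0<\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$.

We consider the problem

$$\min f(x)=(f_1(x),\dots,f_p(x))^T\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathcal B: g_1(x)\le0,\dots,g_m(x)\le0\}.\tag{1}$$

We always assume that $\mathcal B\subset\mathbb R^n$ is a compact box with nonempty interior, that all $f_i$ and $g_i$ are convex on an open convex set containing $\mathcal B$, and that $g(x^0)<0$ for some $x^0\in\mathcal B$. The case $m=0$ is allowed.

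The extended feasible set in objective space is $\mathcal P=f(\mathcal X)+\mathbb R^p_\geqq$. A point $y$ of a set is nondominated if the set contains no other point $\hat y\leqq y$. A point $y\in\mathcal P$ is weakly $\varepsilon$-nondominated if no $\hat y\in\mathcal P$ satisfies $\hat y<y-\varepsilon e$.

**Definition 2.1** An *$\varepsilon$-accurate linear model* of (1) is an MOLP with $p$ objectives and real coefficients whose extended feasible set $\mathcal P'$ satisfies

$$\mathcal P\subseteq\mathcal P'\subseteq\mathcal P-\varepsilon e.$$

Its *size* is its number of inequality constraints.

Such a model gives the outer approximation $\mathcal P'$ and the inner approximation $\mathcal P'+\varepsilon e$. Every nondominated point $y$ of the latter is weakly $\varepsilon$-nondominated. Otherwise some $\hat y\in\mathcal P$ would satisfy $\hat y+\varepsilon e<y$, although $\hat y+\varepsilon e\in\mathcal P'+\varepsilon e$.

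**Theorem 2.2** *Under the assumptions above, problem (1) has $\varepsilon$-accurate linear models whose numbers of inequalities, equations and variables are*

1. *$O(L\log^3L)$ if all $f_i$ and $g_i$ are polynomials;*
2. *$O(L^{c(n)})$ if they are real analytic near $\mathcal B$, where $c(n)$ depends only on $n$;*
3. *$O(\varepsilon^{-n/s}L\log^3L)$ if they are of class $C^s$ near $\mathcal B$ for an integer $s\ge2$, and hence $\varepsilon^{-o(1)}$ if they are of class $C^\infty$.*

*The implied constants depend on the problem, and on $s$ in part 3.*

The proof occupies the next three sections.

## 3 Nonnegative factorizations

Small linear programmes correspond to nonnegative factorizations of their slacks [8,17]. We use this correspondence in the following language.

A *kernel* is a real function $K(x,y)$ on a product of two sets, and a *rectangle* is a product of subsets. An inequality $K\le K'$ *costs at most $r$* if

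$$K'(x,y)-K(x,y)=\sum_{k=1}^r a_k(x)b_k(y)$$

with nonnegative functions $a_k,b_k$. Three rules follow directly from the definition.

- **(R1)** A nonnegative combination of inequalities costs at most the sum of the costs of the distinct inequalities in it, whatever the coefficients.
- **(R2)** If the domain is partitioned into rectangles, the cost is at most the sum of the costs on the rectangles.
- **(R3)** A valid inequality that depends on $x$ only through a quantity with $r$ possible values costs at most $r$.

Let $\operatorname{Ham}$ denote the Hamming distance of bit strings. The following gate-by-gate argument is of the kind used by Hrubeš [9].

**Proposition 3.1** *Let $\mathcal C$ be a Boolean circuit of fan-in two and depth $h$ with $S$ gates, inputs and outputs included. For input strings $\alpha(x)$ and $\alpha'(y)$, the inequality*

$$\operatorname{Ham}(\mathcal C(\alpha),\mathcal C(\alpha'))\le S2^h\operatorname{Ham}(\alpha,\alpha')$$

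*costs at most $4S$.*

*Proof* Let $e_v(x,y)$ indicate that the two computations differ at gate $v$. If $v$ has predecessors $v',v''$, then $e_v\le e_{v'}+e_{v''}$, at cost at most 4 by (R3). For an input gate, $e_v\ge0$ costs at most 2. At most $2^h$ paths lead from inputs to a given gate, so (R1) gives the claim. □

We need a similar statement for real numbers. Let $\langle u\rangle$ be the distance from $u$ to $\mathbb Z$. Put $\chi(u,v)=0$ if $\lfloor8u\rfloor-\lfloor8v\rfloor\equiv0,\pm1\pmod8$, and $\chi(u,v)=1$ otherwise. Then

$$\langle u-v\rangle\ge\tfrac14\ \Longrightarrow\ \chi(u,v)=1\ \Longrightarrow\ \langle u-v\rangle>\tfrac18 .\tag{2}$$

Write $\chi_l(u,v)=\chi(2^lu,2^lv)$ and

$$X_\omega(u,v)=\sum_{l=-\omega}^{\omega}\chi_l(u,v).$$

For matrices, $X_\omega$ is summed over corresponding entries. If $u=u(x)$ and $v=v(y)$, each of the inequalities $0\le\chi_l\le1$ costs at most 8.

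A *$w$-bit number* is an element of $2^{-w}\mathbb Z\cap[-2^w,2^w]$. For two such numbers, (2) shows that $X_\omega$ is the same for all $\omega\ge w+4$. We denote this value by $X_\infty$.

We use the fact that two integers with $\nu$ binary digits can be multiplied by a circuit of size $O(\nu\log\nu\log\log\nu)$ and depth $O(\log\nu)$; see [15] and [16, Chap. 3].

**Proposition 3.2** *There is an absolute constant $c\ge3$ with the following property. Let $w\ge8$, $N\le2^w$, $\omega\ge0$ and $\omega'=\omega+4w$. Let $M(x),M'(y)$ be matrices with $w$-bit entries and let $V(x),V'(y)$ be real matrices, of matching formats with at most $N$ rows and columns. Then*

$$X_\omega(MV,M'V')\le(N\omega')^c\big(X_\infty(M,M')+X_{\omega'}(V,V')\big)$$

*holds and costs at most $cN^3\omega'\log^2\omega'$.*

*Proof* (a) We first convert real numbers $u(x),v(y)$ into bit strings. For an integer $\nu\ge3$, put $A=\lfloor2^\nu u\rfloor$. By (R2) we may fix $A$ modulo 8. Let $B$ be the integer with $B\equiv A\pmod 8$ and $-4<B-2^\nu v\le4$. It now depends only on $y$.

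Let $e_i$ indicate that digit $i$ of $A$ and $B$, taken modulo $2^{2\nu}$, differs. Put $o_i=\max\{e_i,e_{i-1},e_{i-2}\}$, so that $o_2=0$. If $i\ge3$, $o_i=1$ and $o_{i-1}=0$, then $\langle2^{-i-1}(A-B)\rangle\ge7/16$. Since $|A-B-2^\nu(u-v)|\le5$, we get $\langle2^{\nu-i-1}(u-v)\rangle\ge1/8$. Hence (2) gives, in all cases,

$$o_i\le o_{i-1}+\chi_{\nu-i-1}(u,v)+\chi_{\nu-i}(u,v).$$

This inequality and $e_i\le o_i$ have bounded cost by (R3). Therefore $\operatorname{Ham}(A,B)\le4\nu X_\nu(u,v)$ costs $O(\nu)$.

(b) Let $a(x),a'(y)$ be $w$-bit numbers and take $\nu=\omega+w+8$. Applied to them, (a) produces the digits of $2^\nu a$ and $2^\nu a'$, from which $a$ and $a'$ can be read off exactly. One multiplication circuit computes

$$Z=2^waA\bmod2^{2\nu}\qquad\text{and}\qquad Z'=2^wa'B\bmod2^{2\nu}$$

from the respective inputs.

For $|l|\le\omega$, the numbers $2^{l-\nu-w}Z$ and $2^{l-\nu-w}Z'$ agree modulo 1 with $2^lau$ and $2^la'v$ up to $1/64$. If $\chi_l(au,a'v)=1$, their first four binary places therefore cannot all agree. Thus $X_\omega(au,a'v)\le4\operatorname{Ham}(Z,Z')$ costs $O(\nu)$. Together with (a) and Proposition 3.1, this shows that

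$$X_\omega(au,a'v)\le\nu^{O(1)}\big(X_\infty(a,a')+X_\nu(u,v)\big)$$

costs $O(\nu\log^2\nu)$.

(c) If $\chi(u_1+u_2,v_1+v_2)=1$, then $\langle u_i-v_i\rangle>1/16$ for some $i$. It follows that $\chi_l(u_i,v_i)=1$ for some $l\in\{0,1,2\}$. Applying this at every scale, we see from (R3) that

$$X_\omega(u_1+u_2,v_1+v_2)\le3X_{\omega+2}(u_1,v_1)+3X_{\omega+2}(u_2,v_2)$$

costs $O(\omega+1)$.

Each entry of $MV$ is a sum of at most $N$ products. Split it along a binary tree of depth $\lceil\log N\rceil\le w$, which introduces a factor of at most $3N^2$. Then apply (b), with $\omega+2w$ in place of $\omega$, to each of the at most $N^3$ products. □

## 4 Factorizing the linearization error

The error made at $x$ by linearizing a convex function $\varphi$ at $y$ is

$$D(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)^T(x-y).$$

Let $\mathcal Q=[-1,1]^n$ and $\Omega=[-R_0,R_0]^n$. The following condition takes the place of positive curvature.

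**Definition 4.1** Let $\kappa\ge4$. A $C^2$ function $\varphi$ is *$\kappa$-regular* on a convex set if, for all points $y,y+u$ of that set, the function $\psi(t)=\varphi(y+tu)$ satisfies

$$0\le\psi''(t)\le\kappa\int_{1/4}^{1/2}\psi''\qquad(0\le t\le1).$$

Sums of $\kappa$-regular functions are $\kappa$-regular, and so is $|x|^2$.

**Theorem 4.2** *For all $n$ and $\kappa$ there are constants $R_0$ and $C$, and an exponent $c(n)$ depending only on $n$, with the following property. Let $\varphi$ be a polynomial of degree at most $d$, where $d\ge2$. Suppose that $\varphi$ is $\kappa$-regular on $\Omega$ and that $D(x,y)\le|x-y|^2$ there. Then the inequality $D+\varepsilon\ge0$ on $\mathcal Q\times\mathcal Q$ costs at most $Cd^{c(n)}L\log^3L$.*

We compare $x$ and $y$ at the error levels $t_j=\beta^{-j}$, where $\beta\ge2$ is a power of two chosen at the end. At each level, each point receives a coordinate system fitted to the set on which the error is at most $t_j$. We compare only the residues of these systems modulo a small number. This yields a telescoping sum for $D$ with cheap terms. Residues can agree by accident, and then a term can be negative. We will show that a surplus from earlier levels pays for these terms.

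In this section, constants $C,C_1,\dots$ depend only on $n$ and $\kappa$. A quantity is *moderate* if it is at most $C(\beta d)^{c(n)}$ for some exponent depending only on $n$. All points at which we evaluate $\varphi$ lie within a constant distance of $\mathcal Q$. We choose $R_0$ after the other constants so that they lie in $\Omega$.

We begin with a quasi-metric property, familiar from convex functions of finite type [5].

**Proposition 4.3** *For a $\kappa$-regular function on $\Omega$, and whenever the points named lie in $\Omega$,*

$$D(x,z)\le\kappa^2\big(D(x,y)+D(z,y)\big),\tag{3}$$

$$D(y+2u,y)\le\kappa^2D(y+u,y),\qquad D(y-u,y)\le\kappa^2D(y+u,y).\tag{4}$$

*In particular, $D(y,z)\le\kappa^2D(z,y)$.*

*Proof* Put $\theta(y,y+u)=\max_{[0,1]}\psi''$, which is symmetric in its two arguments. Since $D(y+u,y)=\int_0^1(1-t)\psi''$, we have $\theta/(2\kappa)\le D\le\theta/2$. Moreover,

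$$\psi(0)+\psi(1)-2\psi(\tfrac12)=\int_0^1\min\{t,1-t\}\,\psi''\ge\frac{\theta}{4\kappa}.$$

On the segment $[x,z]$ the left-hand side equals $D(x,y)+D(z,y)-2D(\frac{x+z}2,y)$. This proves (3).

Regularity on $[y,y+2u]$ gives $\theta(y,y+2u)\le\kappa\theta(y,y+u)$. In the same way, $4\theta(y,y-u)\le\theta(y+u,y-u)\le\kappa\theta(y+u,y)$. These inequalities imply (4). □

We apply Proposition 4.3 to $\beta^j\varphi+|\cdot|^2$, whose linearization error is

$$D_j(x,y)=\beta^jD(x,y)+|x-y|^2.$$

Identify an affine map $v\mapsto Av+a$ with the matrix $G=\begin{pmatrix}1&0\\a&A\end{pmatrix}$, and write $Gv$ for the image of $v$. Let $\Gamma$ be the group of those $G$ that are lower triangular, have entries in $\mathbb Z[\frac12]$, and have integer powers of two on the diagonal. Write $G=\Delta(G)U(G)$, where $\Delta(G)$ is the diagonal part of $G$. We call $G$ a *frame* if $U(G)$ is an integer matrix.

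Let $\|\cdot\|$ be the maximum absolute row sum. For a power of two $R$, define

$$\Gamma(R)=\{H\in\Gamma:\ \|H^{\pm1}\|\le R\text{ and }RH^{\pm1}\text{ are integer matrices}\}.$$

Then $\Gamma(R)\Gamma(R')\subseteq\Gamma(RR')$. If $G,G'$ are frames and $H=G^{-1}G'$, then $H=U(G)^{-1}\Delta(H)U(G')$. The entries of $H$ are therefore integer multiples of its smallest diagonal entry, and the same holds for $H^{-1}$. Consequently,

$$G,G'\text{ frames and }\|(G^{-1}G')^{\pm1}\|\le R\quad\Longrightarrow\quad G^{-1}G'\in\Gamma(R).\tag{5}$$

**Proposition 4.4** *There are an integer constant $C_1$ and frames $G_j(x)$, for $x\in\mathcal Q$ and $j\ge0$, with $G_0(x)=I$ and the following properties. Here $u_j(x)=G_j(x)^{-1}x$ and $T_j(x)=G_j(x)^{-1}G_{j+1}(x)$.*

*(i) $|u_j(x)|\le C_1$.*

*(ii) For each constant $\rho$ there is a constant $C(\rho)$ such that $|v|\le\rho$ implies $D_j(G_j(x)v,x)\le C(\rho)$.*

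*(iii) $|G_j(x)^{-1}z|\le C_1(2+D_j(z,x))$ for $z\in\Omega$.*

*(iv) $\|T_j(x)\|\le C$, and $T_j(x)\in\Gamma(\mu)$ for a fixed power of two $\mu\le C\beta$.*

*Proof* The set $S_j=\{u:D_j(x+u,x)\le1\}$ is a convex body in the unit ball with 0 in its interior. By (4) and convexity, $-S_j\subseteq\kappa^2S_j$. Apply John's theorem to $S_j\cap-S_j$ and take a Cholesky factor. We obtain a lower triangular matrix $A_0$ with positive diagonal such that $A_0^{-1}S_j$ lies between the balls about 0 of radii 1 and $\kappa^2\sqrt n$.

Let $F$ be the map $v\mapsto x+A_0v$. Round its diagonal entries down to powers of two to obtain a diagonal matrix $\Delta$. Then $F^{-1}\Delta$ is lower triangular with diagonal entries in $(\frac12,1]$. By subtracting integer multiples of later columns from earlier ones, we make all its off-diagonal entries at most $\frac12$ in absolute value. This gives a frame $G_j(x)=\Delta U$ for which $F^{-1}G_j(x)$ and its inverse are bounded.

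Hence (i) holds. If $A_j$ is the linear part of $G_j(x)$, then $A_j^{-1}S_j$ lies between the balls of radii $1/C_1$ and $C_1$. For $j=0$ the identity has these properties, since $D\le|x-y|^2$, and we use it instead.

Now $G_j(x)v-x=A_j(v-u_j(x))$ lies in a bounded multiple of $S_j$ if $|v|\le\rho$. Repeated use of (4) gives (ii). Convexity gives $z-x\in\max\{1,D_j(z,x)\}S_j$, and hence (iii).

Finally, $D_j\le D_{j+1}\le\beta D_j$ implies $S_{j+1}\subseteq S_j\subseteq\beta S_{j+1}$. Since $T_ju_{j+1}=u_j$, we get $\|T_j\|\le C$ and $\|T_j^{-1}\|\le C\beta$. Now (5) yields (iv). □

Finitely many tests recognize a frame that fits $\varphi$. Given a constant $R_1$, the *test values* of $G\in\Gamma$ at level $j$ are the coordinates of $Gv$ and the numbers $\beta^jD(Gv,G0)$, for all $v\in\mathbb Z^n$ with $|v|\le R_1$. By Proposition 4.4(ii) and (3), the test values of $G_j(x)$ are bounded by a constant.

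**Proposition 4.5** *There are constants $R_1$ and $R$ with the following property. Let $x,y\in\mathcal Q$, $H\in\Gamma$, $G=G_j(x)$ and $G'=G_j(y)H$. Suppose that $G'$ is a frame, that corresponding test values of $G$ and $G'$ at level $j$ differ by at most 2, and that $D(G'u_j(x),y)\le3t_j$. Then $H\in\Gamma(R)$.*

*Proof* Assume $R_1\ge C_1\sqrt n$. The constants $C$ in this proof do not depend on $R_1$. Put $E(v)=D_j(Gv,G0)$ and $E'(v)=D_j(G'v,G'0)$. For integer $v$ with $|v|\le R_1$, the tests give

$$E'(v)\le2E(v)+C,\qquad E(v)\le2E'(v)+C.\tag{6}$$

By Proposition 4.4(ii) and (3), $E$ is bounded at the vertices of the cube $[-C_1,C_1]^n$. By (6) and convexity, $E'$ is bounded on the whole cube, which contains $u_j(x)$.

The point $x'=G'u_j(x)$ differs from $x$ by at most 2 in each coordinate, so $D_j(x',y)\le C$. Repeated use of (3) gives $D_j(G'v,y)\le C$ on the cube. By Proposition 4.4(iii), $Hv$ is bounded there. Hence $\|H\|\le C$.

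Let $A$ be the linear part of $H$. Suppose that $|Av_0|\le1$ for some $v_0$ with $|v_0|=R_1/2$, and round $v_0$ to a nearest integer vector $v$. Then $|v|\le R_1$ and $|Hv|\le C$. Proposition 4.4(ii) and (3) give $E'(v)\le C$, so $E(v)\le C$ by (6). By (3), $D_j(Gv,x)\le C$, and Proposition 4.4(iii) gives $|v|\le C$. This is impossible if $R_1$ is a large enough constant.

Thus $A^{-1}$ has Euclidean operator norm at most $R_1/2$. It follows that $\|H^{\pm1}\|\le R$ for a constant power of two $R$, and (5) completes the proof. □

We can now define the comparison of $x$ and $y$. Let $q=2R^2\mu^4+1$. Since $q$ is odd, reduction modulo $q$ is a homomorphism on $\Gamma$. It is injective on $\Gamma(R\mu^2)$.

Level $j$ is *matched* for $(x,y)$ if some $H_j\in\Gamma(R)$, necessarily unique, satisfies

$$H_j\equiv G_j(y)^{-1}G_j(x)\pmod q.$$

In that case put $G_j'=G_j(y)H_j$. On a rectangle where the residues of $G_j(x)$ and $G_j(y)$ are fixed, $G_j'$ depends only on $y$. Define

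$$(z_j,\Phi_j)=\begin{cases}\big(0,\ D(G_j'u_j(x),y)\big)&\text{if level }j\text{ is matched},\\ (1,\ t_j)&\text{otherwise}.\end{cases}$$

Level 0 is always matched, with $G_0'=I$ and $\Phi_0=D$.

Suppose that level $j$ is matched. Then

$$H^+=T_j(y)^{-1}H_jT_j(x)$$

lies in $\Gamma(R\mu^2)$ and is congruent to $G_{j+1}(y)^{-1}G_{j+1}(x)$. Hence level $j+1$ is matched if and only if $H^+\in\Gamma(R)$. In that case $H_{j+1}=H^+$, so that

$$G_{j+1}'=G_j'T_j(x),\qquad\Phi_{j+1}=\Phi_j.\tag{7}$$

For $G\in\Gamma$, let $\Theta_j(G)\in\mathbb R^N$ list the coefficients of the terms of degree at least two in $\beta^j\varphi\circ G$, the entries of $G$, and the entries of $U(G)$. Here $N\le Cd^n$. Each test value is a linear form in $\Theta_j(G)$ with integer coefficients of absolute value at most $R_1^d$.

Let $M_k(T)$ be the matrix of the linear map

$$(\pi,G,U)\mapsto\big(\beta^k[\pi\circ T]_{\ge2},\ GT,\ \Delta(T)^{-1}UT\big),$$

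where $[\cdot]_{\ge2}$ deletes the affine part of a polynomial. Then

$$\Theta_{j+k}(GT)=M_k(T)\Theta_j(G),\qquad M_{k'}(T')M_k(T)=M_{k+k'}(TT').\tag{8}$$

Put $w=\lceil Cd\log\beta\rceil$ with a sufficiently large constant $C$. Then $w\ge8$ and $N\le2^w$. Expanding $\pi\circ T$ shows that $M_k(T)$ has $kw$-bit entries whenever $k\ge1$ and $T\in\Gamma(R^2\mu^k)$.

**Proposition 4.6** *For each $j\ge0$ there is a kernel $\sigma_j$ with values in $\{0,1\}$ such that the following statements hold.*

*(i) The inequalities $\Phi_j\ge-t_j$ and $\Phi_j-\Phi_{j+1}\ge t_j(\frac12z_j-\sigma_j)$ have moderate cost.*

*(ii) There is a partition of $\mathcal Q\times\mathcal Q$ into a moderate number of rectangles on which $\sigma_j$, $z_j$ and, when defined, $H_j$ are constant. On each rectangle with $\sigma_j=1$, level $j$ is matched and*

$$\chi\big(\xi\Theta_j(G_j(x)),\ \xi\Theta_j(G_j')\big)=1$$

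*for a fixed row vector $\xi$ with $w$-bit entries.*

*Proof* We first approximate $\Phi_j$ by a function of $y$. Suppose that level $j$ is matched with $H_j$ fixed. Then $\Phi_j=\pi_y(u_j(x))$, where $\pi_y(v)=D(G_j(y)H_jv,y)$ is a polynomial of degree at most $d$. On $[-C_1,C_1]^n$ we have $0\le\pi_y\le C_2t_j$ by Proposition 4.4(ii). Markov's inequality for derivatives gives $|\partial^\alpha\pi_y|\le d^{2|\alpha|}C_2t_j$ there.

Divide this cube into a moderate number of subcubes of half-side $\gamma$, where $C_2(\exp(nd^2\gamma)-1)\le1/\beta$. If $u_j(x)$ lies in the subcube with centre $v^0$, put $\bar\Phi_j(y)=\pi_y(v^0)$. Taylor expansion gives

$$\Phi_j-\bar\Phi_j=\sum_{\alpha\ne0}c_\alpha(y)m_\alpha(x),\qquad|m_\alpha|\le1,\qquad\sum_{\alpha\ne0}|c_\alpha|\le t_{j+1}.$$

Since $|c|+cm=c^+(1+m)+c^-(1-m)$, each of the inequalities

$$\bar\Phi_j-t_{j+1}\le\Phi_j\le\bar\Phi_j+t_{j+1}\tag{9}$$

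costs at most $2N+1$ on such a rectangle. In particular, $\Phi_j\ge-t_j$ has moderate cost.

Now fix the residues of $G_j(x)$ and $G_j(y)$, the maps $T_j(x)$ and $T_j(y)$, and the subcubes of $u_j(x)$ and $u_{j+1}(x)$. Also fix the test values of $G_{j+1}(x)$, rounded to multiples of $1/10$. This defines a moderate number of rectangles, on each of which $z_j$, $z_{j+1}$ and, when defined, $H_j$ and $H_{j+1}$ are constant. We require $\beta\ge2(C_2+1)$. We put $\sigma_j=0$ except where stated.

*Case 1: level $j$ is unmatched.* By (9) or by definition, $\Phi_{j+1}\le(C_2+1)t_{j+1}\le t_j/2$ has moderate cost. Since $\Phi_j=t_j$, this gives (i).

*Case 2: both levels are matched.* Then (i) follows from (7).

*Case 3: level $j$ is matched and level $j+1$ is not.* Here $\Phi_{j+1}=t_{j+1}$. Split the rectangle according to whether $\bar\Phi_j(y)\ge2t_{j+1}$. Where this holds, (9) gives $\Phi_j-\Phi_{j+1}\ge0$. On the remaining rectangle put $\sigma_j=1$. There (9) gives $\Phi_j-\Phi_{j+1}\ge-2t_{j+1}\ge-t_j$. This completes (i).

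For (ii), consider a rectangle with $\sigma_j=1$. The map

$$G^+=G_j'T_j(x)=G_{j+1}(y)H^+$$

depends only on $y$. We have $D(G^+u_{j+1}(x),y)=\Phi_j\le3t_{j+1}$, but $H^+\notin\Gamma(R)$. By Proposition 4.5 at level $j+1$, one of two alternatives holds.

The first is that an entry of $U(G^+)$ is not an integer. Its denominator divides $(R\mu)^2$, because $G^+=G_j(y)H_jT_j(x)$. Multiplying it by a suitable $2^l$ with $0\le l\le2\log(R\mu)$ makes it congruent to $\frac12$ modulo 1. The corresponding entry of $U(G_{j+1}(x))$ is an integer.

The second is that a test value of $G^+$ differs from the fixed rounded value by some $\zeta$ with $|\zeta|>1$. Since $\|H_jT_j(x)\|\le C$, Proposition 4.4(ii) and (3) give $|\zeta|\le C\beta$. Choose $l$ with $\frac13\le2^l|\zeta|\le\frac23$. The exact difference, multiplied by $2^l$, then has absolute value in $[\frac14,\frac34]$.

The alternative, the entry or test value, and $l$ can all be chosen from $y$ alone. Split the rectangle accordingly. Let $\xi$ be $2^l$ times the chosen linear form, composed with $M_1(T_j(x))$. It has $w$-bit entries if the constant in $w$ is large enough. Statement (ii) follows from (2) and (8). □

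If all levels up to $j$ are matched, then $G_j'=G_j(x)$ by (7), and hence $\sigma_j=0$. So $\sigma_j=1$ forces $z_i=1$ for some $i<j$. We need a proof of this implication that is cheap and has controlled coefficients.

**Proposition 4.7** *Let $\Lambda=(32Nw)^{4c}$, with $c$ from Proposition 3.2, and let $J\ge1$. The inequalities*

$$\sigma_j\le\sum_{i<j}\Lambda^{j-i}z_i\qquad(0\le j<J)$$

*are nonnegative combinations of one family of inequalities whose total cost is at most a moderate multiple of $J\log^3(2J)$.*

*Proof* An interval $I=[a,b]\subseteq[0,J]$ is *dyadic* if $b-a=2^k$ divides $a$ for some $k\ge0$. If both its ends are matched, put

$$E_I=X_\infty\Big(M_{b-a}\big(G_a(x)^{-1}G_b(x)\big),\ M_{b-a}\big(G_a'^{-1}G_b'\big)\Big).$$

Otherwise put $E_I=0$. Both matrices have $(b-a)w$-bit entries. For a level $a$ divisible by $2^k$, put

$$W_{a,k}=X_{8w2^k}\big(\Theta_a(G_a(x)),\ \Theta_a(G_a')\big)$$

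if $a$ is matched, and $W_{a,k}=0$ otherwise. We have $W_{0,k}=0$. By (7), $E_I=0$ if $I$ has length one.

Let $A_k=(16Nw2^k)^c$. Our family consists of the inequalities $z_i\ge0$ and

$$\sigma_j\le A_0W_{j,0},\tag{10}$$

$$E_I\le A_k(E_{I'}+E_{I''}+z_h),\tag{11}$$

$$W_{a,k}\le A_k(W_{a',k+1}+E_{[a',a]}+z_{a'}).\tag{12}$$

In (11), $I$ has length $2^k\ge2$, halves $I',I''$ and midpoint $h$. In (12), $0<a\le J$, and $a'$ is the largest multiple of $2^{k+1}$ strictly below $a$. Thus $[a',a]$ is dyadic, of length $2^k$ or $2^{k+1}$.

Where $\sigma_j=1$, inequality (10) follows from Propositions 4.6(ii) and 3.2 with $M=M'=\xi$ and $\omega=0$. On the other rectangles it is a sum of inequalities $\chi\ge0$.

For (11) and (12), fix the residues at the two or three levels involved. If all these levels are matched, apply Proposition 3.2 to the products in (8). For (11) use bit length $w2^{k-1}$ and $\omega=w2^k+4$. For (12) use bit length $w2^{k+1}$ and $\omega=8w2^k$. If some level is unmatched, either the left-hand side is zero or the displayed $z$ equals one. The inequality then follows from $0\le\chi\le1$, since its left-hand side has at most $A_k$ terms.

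An inequality with index $k$ thus costs at most a moderate multiple of $2^k(k+1)^2$. There are $O(J/2^k)$ of them for each $k\le\log J$. This proves the bound on the total cost.

It remains to combine them. Induction in (11) gives $E_I\le A_k^k\sum z_i$, where the sum runs over the interior levels of $I$.

Starting from $a_0=j$, apply (12) to $W_{a_k,k}$ and call the new level $a_{k+1}$, until level 0 is reached. With (10) we obtain

$$\sigma_j\le\sum_kA_{k+1}^{2k+3}\sum_{a_{k+1}\le i<a_k}z_i.$$

Since $a_k-a_{k+1}\ge2^k$ for all $k$, every $i$ in the inner sum satisfies $j-i\ge2^k$. Finally, $2k+3\le3\cdot2^k$ and $k(2k+3)\le4\cdot2^k$. Hence $A_{k+1}^{2k+3}\le\Lambda^{2^k}\le\Lambda^{j-i}$. □

*Proof of Theorem 4.2* We have $N\le Cd^n$ and $w=O(d\log\beta)$. We can therefore choose a power of two $\beta\le Cd^{c(n)}$ with $\beta\ge3\Lambda$ and $\beta\ge2(C_2+1)$. Every moderate quantity is then at most $Cd^{c(n)}$, with a larger constant and exponent.

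Let $J=\lceil L\rceil$. Since $\sum_{k\ge1}(\Lambda/\beta)^k\le\frac12$, Proposition 4.7 gives

$$\sum_{j<J}t_j\sigma_j\le\frac12\sum_{j<J}t_jz_j.$$

Adding the inequalities of Proposition 4.6(i), we obtain

$$D=\Phi_0\ge\Phi_J\ge-t_J\ge-\varepsilon.$$

By (R1), the total cost is at most $Cd^{c(n)}L\log^3L$. □

## 5 Constructing the linear model

We first extend Theorem 4.2 to the functions occurring in Theorem 2.2.

**Definition 5.1** An *$\varepsilon$-factorization of size $r$* of a convex function $\varphi$ on a box consists of a function $\hat\varphi$ with $\varphi\le\hat\varphi\le\varphi+\varepsilon$ and vectors $a(x),b(\ell)\in\mathbb R^r_\geqq$ such that

$$\hat\varphi(x)-\ell(x)=b(\ell)^Ta(x)$$

for all $x$ in the box and all affine functions $\ell$ with $\ell\le\varphi$ on the box.

**Proposition 5.2** *Let $\varphi$ be convex on an open convex set containing $\mathcal B$. It has $\varepsilon$-factorizations on $\mathcal B$ of size $O(L\log^3L)$ if it is a polynomial, of size $O(L^{c(n)})$ if it is real analytic, and of size $O(\varepsilon^{-n/s}L\log^3L)$ if it is of class $C^s$ with $s\ge2$.*

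*Proof* We make three observations. First, factorizations on the boxes of a subdivision can be joined, and their sizes add. Second, if $\varphi\le\tilde\varphi\le\varphi+O(\varepsilon)$, then an $\varepsilon$-factorization of $\tilde\varphi$ is an $O(\varepsilon)$-factorization of $\varphi$.

Third, if $D+\varepsilon\ge0$ costs $r$ on $\mathcal Q\times\mathcal Q$, then $\varphi$ has an $\varepsilon$-factorization of size $r+2n+1$ on $\mathcal Q$. To see this, let $y$ minimize $\varphi-\ell$ on $\mathcal Q$, and let $\ell_y$ be the tangent of $\varphi$ at $y$. Then

$$\varphi(x)+\varepsilon-\ell(x)=\big(D(x,y)+\varepsilon\big)+(\ell_y-\ell)(x).$$

By optimality of $y$, the last term is nonnegative on $\mathcal Q$. It is therefore a nonnegative combination of $1$ and the functions $1\pm x_i$.

In each case below we subdivide $\mathcal B$ into small boxes whose $R_0$-fold enlargements lie in a fixed compact convex neighbourhood $\mathcal B'$ of $\mathcal B$, within the domain of $\varphi$. We map each small box affinely onto $\mathcal Q$. The normalization $D\le|x-y|^2$ is achieved by dividing by a number independent of $\varepsilon$.

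*Polynomials.* On univariate polynomials of bounded degree, the norms $\max_{[0,1]}|\cdot|$ and $\int_{1/4}^{1/2}|\cdot|$ are equivalent. A polynomial of degree $d$ is therefore $\kappa(d)$-regular on every convex set on which its Hessian is positive semidefinite. Apply Theorem 4.2 on a fixed subdivision.

*Functions of class $C^s$.* Use $O(\varepsilon^{-n/s})$ boxes with sides of length at most $\varepsilon^{1/s}$. In the new coordinates, the Taylor polynomial $\pi$ of degree $s-1$ approximates $\varphi$ and its Hessian within $C\varepsilon$ on $\Omega$. Hence $\tilde\varphi=\pi+C\varepsilon(1+|x|^2)$ is convex on $\Omega$, and $\varphi\le\tilde\varphi\le\varphi+O(\varepsilon)$. Theorem 4.2 applies with the same constants on all boxes.

*Analytic functions.* We first prove regularity on short segments, by the argument with the ideal of Taylor coefficients known from the theory of Bautin ideals [7]. For $\zeta=(z,u)$ write

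$$h(\zeta,t)=u^T\nabla^2\varphi(z+tu)u=\sum_kc_k(\zeta)t^k.$$

Fix $\zeta_0=(z_0,u_0)$ with $z_0\in\mathcal B'$ and $|u_0|=1$. The ring of analytic germs at $\zeta_0$ is Noetherian, so some $c_0,\dots,c_K$ generate the ideal of all $c_k$. In the ring of germs at $(\zeta_0,0)$, the function $h$ lies in $(c_0,\dots,c_K)+(t^k)$ for every $k$. By Krull's intersection theorem it lies in $(c_0,\dots,c_K)$. Thus, near $(\zeta_0,0)$,

$$|\partial_t^{K+1}h(\zeta,t)|\le C\max_{i\le K}|c_i(\zeta)|.$$

For small $\tau>0$, the function $t\mapsto h(\zeta,\tau t)$ therefore differs on $[0,1]$ from its Taylor polynomial $\pi$ of degree $K$ by at most

$$C\tau^{K+1}\max_{i\le K}|c_i|\le C\tau\max_{i\le K}|c_i\tau^i|\le C'\tau\max_{[0,1]}|\pi|.$$

Equivalence of norms now gives the inequality of Definition 4.1 for all $\zeta$ near $\zeta_0$ and all small $\tau$. By compactness, one $\kappa$ works on all sufficiently short segments in $\mathcal B'$.

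Take $R_0$ for the parameter $3\kappa$. Choose a fixed subdivision so fine that, on each enlarged box, $\varphi$ is $\kappa$-regular and its Taylor series at the centre converges geometrically in the $C^2$ norm. In the new coordinates put $F=\varphi+\varepsilon|x|^2$. A Taylor polynomial $\tilde F$ of degree $O(L)$ approximates $F$ and its Hessian within $\varepsilon$ on $\Omega$. Since $\nabla^2F\succeq2\varepsilon I$,

$$\tfrac12\nabla^2F\preceq\nabla^2\tilde F\preceq\tfrac32\nabla^2F.$$

So $\tilde F$ is $3\kappa$-regular. Apply Theorem 4.2 to $\tilde\varphi=\tilde F+\varepsilon$. □

We return to problem (1). Choose $\gamma>0$ with $g(x^0)\leqq-\gamma e$. Let $V$ bound the oscillation of every $f_i$ on $\mathcal B$, and put

$$\delta=\min\Big\{\gamma,\ \frac{\varepsilon}{2(1+V/\gamma)}\Big\}.$$

For each $\varphi$ among $f_1,\dots,f_p,g_1,\dots,g_m$, fix a $\delta$-factorization $(\hat\varphi,a_\varphi,b_\varphi)$ of size $r_\varphi$. Given finite sets $\mathcal L_\varphi$ of tangents of $\varphi$ at points of $\mathcal B$, define

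$$\mathrm{MOLP}(\mathcal L)\qquad\begin{aligned}\min\ &\tau_f=(\tau_{f_1},\dots,\tau_{f_p})^T\\ \text{s.t. }&x\in\mathcal B,\quad\tau_{g_i}\le0\ \ (i=1,\dots,m),\quad v_\varphi\in\mathbb R^{r_\varphi}_\geqq,\\ &\tau_\varphi+\delta-\ell(x)=b_\varphi(\ell)^Tv_\varphi\quad\text{for all }\varphi\text{ and }\ell\in\mathcal L_\varphi.\end{aligned}$$

Each linearization enters as an equation. We call a feasible point *accurate* if $\tau_\varphi\ge\varphi(x)-\delta$ for all $\varphi$.

**Proposition 5.3** *The following statements hold.*

*(i) The extended feasible set of $\mathrm{MOLP}(\mathcal L)$ contains $\mathcal P$.*

*(ii) For an accurate point, $\bar x=(1-\delta/\gamma)x+(\delta/\gamma)x^0$ lies in $\mathcal X$ and satisfies $f(\bar x)\leqq\tau_f+\frac\varepsilon2e$.*

*(iii) If a feasible point has $\tau_\varphi<\varphi(x)-\delta$, the equation for the tangent of $\varphi$ at $x$ is independent of the equations for $\mathcal L_\varphi$. There are at most $r_\varphi+n+1$ independent tangent equations for $\varphi$.*

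*Proof* For every $x\in\mathcal B$, the values $v_\varphi=a_\varphi(x)$ and $\tau_\varphi=\hat\varphi(x)-\delta\le\varphi(x)$ satisfy all tangent equations. This proves (i), and it shows that these equations are consistent.

At an accurate point, $g_i(x)\le\delta$. Convexity gives $g_i(\bar x)\le0$ and $f_i(\bar x)\le\tau_{f_i}+\delta+\delta V/\gamma$. This proves (ii).

In (iii), the new equation has a negative left-hand side and a nonnegative right-hand side at the given point. So it does not follow from the earlier ones. The bound holds because the equations are consistent and have $r_\varphi+n+1$ unknowns. □

*Proof of Theorem 2.2* For each $\varphi$, choose $\mathcal L_\varphi$ to give a maximal independent family of tangent equations. By Proposition 5.3(iii), every feasible point is accurate. By (i) and (ii), the model is $\varepsilon$-accurate. Its numbers of variables, equations and inequalities are $O(\sum_\varphi(r_\varphi+n+1))$, and Proposition 5.2 gives the stated bounds. □

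The equations need not be chosen in advance. They can be generated during Benson's algorithm, given the maps $b_\varphi$. Outer approximation in an extended space is also used in mixed-integer convex programming [11]. For $s\in\mathbb R^p$ let

$$P(s)\qquad\min\{z:\ (x,\tau,v)\text{ feasible for }\mathrm{MOLP}(\mathcal L),\ \tau_f-ze\leqq s\}.$$

**Algorithm 5.4** (Outer approximation with a lifted linear model)

Initialization.

- (i1) For each $\varphi$, let $\mathcal L_\varphi$ consist of the tangent at $x^0$.
- (i2) Let $y^0$ be the vector of the individual minima of the objectives of $\mathrm{MOLP}(\mathcal L)$. Set $\mathcal S=y^0+\mathbb R^p_\geqq$ and $\mathcal O=\mathcal I=\emptyset$.

Iteration steps.

- (k1) If all vertices of $\mathcal S$ belong to $\mathcal O$, go to (r1). Otherwise choose a vertex $s\notin\mathcal O$.
- (k2) Compute an optimal solution $(x,\tau,v,z)$ of $P(s)$ and a basic optimal dual solution. Let $\lambda$ be the multiplier of $\tau_f-ze\leqq s$.
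- (k3) If $z>\varepsilon/2$, intersect $\mathcal S$ with $\{y:\lambda^Ty\ge\lambda^Ts+z\}$ and go to (k1).
- (k4) If $\tau_\varphi<\varphi(x)-\delta$ for some $\varphi$, add its tangent at $x$ to $\mathcal L_\varphi$ and go to (k2).
- (k5) Add $s$ to $\mathcal O$ and $\bar x$ to $\mathcal I$. Go to (k1).

Results.

- (r1) Return $\mathcal P^o=\mathcal S$ and $\mathcal P^i=\operatorname{conv}f(\mathcal I)+\mathbb R^p_\geqq$.

**Theorem 5.5** *In each case of Theorem 2.2, Algorithm 5.4 terminates with*

$$\mathcal P^i\subseteq\mathcal P\subseteq\mathcal P^o\subseteq\mathcal P^i-\varepsilon e.$$

*The nondominated points of $\mathcal P^i$ are weakly $\varepsilon$-nondominated. The total number of tangents added and the size of each programme $P(s)$ obey the bound of Theorem 2.2.*

*Proof* The initial tangents bound $\tau_f$ from below, so $y^0$ exists and $P(s)$ has an optimal solution. Proposition 5.3(iii) bounds the number of tangents and the size of $P(s)$. By duality and Proposition 5.3(i), every cut is valid for $\mathcal P$ and has $\lambda\geqq0$.

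While $\mathcal L$ is unchanged, the dual feasible set does not depend on $s$, and a cut is determined by its basic dual solution. No cut is repeated, since each one removes a vertex of the current $\mathcal S$. There are thus finitely many cuts and finitely many vertices, and the algorithm terminates.

At termination, each vertex $s$ has a point $\bar x\in\mathcal I\subseteq\mathcal X$ with $f(\bar x)\leqq s+\varepsilon e$, by Proposition 5.3(ii). The recession cone of $\mathcal S$ is $\mathbb R^p_\geqq$, so the inclusions follow. The claim about nondominated points follows as after Definition 2.1. □

The theorem bounds the number of linearizations. It does not bound the number of linear programmes, and an explicit list of the facets of $\mathcal P^o$ may still have length of order $\varepsilon^{-(p-1)/2}$.

### Illustrative examples

**Example 5.6** Let $a:[0,1]\to\mathbb R^n$ and $a_0:[0,1]\to\mathbb R$ be continuous. The penalty

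$$\varphi(x)=\int_0^1\exp\big((a(t)^Tx-a_0(t))^4\big)\,dt$$

is convex and real analytic. Its Hessian vanishes at any exact fit. Problems on a box with any fixed number of such objectives fall under part 2 of Theorem 2.2.

**Example 5.7** Suppose that each objective and constraint is a finite sum of maxima of finitely many polynomials or analytic functions that are convex near $\mathcal B$. Replace each maximum by a new variable bounding its terms from above. Confine this variable to an interval whose interior contains the range of the maximum on $\mathcal B$. This preserves $\mathcal P$ and the existence of a Slater point. Theorems 2.2 and 5.5 therefore apply, with $n$ increased by the number of maxima. The two non-differentiable examples in [6, Sect. 6] are of this form.

## 6 Lower bounds and the role of analyticity

Part 1 of Theorem 2.2 is optimal up to the factor $\log^3L$, by the face count used in [2].

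**Example 6.1** Consider $\min\,(x,(x-2)^2)$ on $[0,1]$. Over $[0,1-\varepsilon]$, the lower boundary of $\mathcal P'$ stays within $5\varepsilon$ of a parabola. It therefore has $\Omega(\varepsilon^{-1/2})$ vertices. Each vertex is the image of a face of the feasible set of the model, and a model of size $r$ has at most $2^r$ nonempty faces. Hence $r\ge L/2-O(1)$.

We now show that the exponent in part 2 must grow with the dimension, and that analyticity cannot be weakened to infinite differentiability. The proof adapts the rounding argument of Rothvoß [12].

Let $n=p-1\ge1$. For $k\in\{1,2,\dots\}^n$ choose $\eta_k>0$ with $\sum_k|k|^2\eta_k\le1/100$. For numbers $\xi_k\in[-1,1]$, put

$$\varphi(x)=|x-2e|^2+\sum_k\xi_k\eta_k\cos(2\pi k^Tx).$$

This function is strongly convex, and its partial derivatives on $[0,1]^n$ lie in $[-5,0]$. Consider

$$\min\,(x_1,\dots,x_n,\varphi(x))^T\quad\text{s.t.}\quad x\in[0,1]^n,\tag{13}$$

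and let $\nu(\varepsilon)$ be the number of $k$ with $\eta_k^2\ge\varepsilon$.

**Theorem 6.2** *There are numbers $\xi_k$ and $c_0>0$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-accurate linear model of (13) has size at least $c_0\sqrt{\nu(2\varepsilon)}$.*

*Proof* Constants in this proof depend only on $n$. Suppose that there is a model of size at most $r$, and put $C_0=5n+1$. For the tangent $\ell_y$ at $y\in[0,1]^n$, the inequality $\tau-\ell_y(x)+C_0\varepsilon\ge0$ holds for all $(x,\tau)\in\mathcal P'$. This set is the projection of a polyhedron with at most $r+p$ inequalities. By Farkas' lemma,

$$\varphi(x)+C_0\varepsilon-\ell_y(x)=b(y)^Ta(x),\qquad a(x),b(y)\in\mathbb R^{r+p+1}_\geqq.$$

The left-hand side is bounded. After rescaling each term, we may assume that the entries of $a$ lie in $[0,1]$ and those of $b$ in $[0,C]$.

Put $h=r+p+n+3$. Consider the vectors in $\mathbb R^h$ that list $1$, the coefficients of $\ell_y$, and $b(y)$. Among them choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-2,2]$.

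Round the coefficients of $\ell_y$ and the entries of $b(y)$ in the basis to multiples of $\varepsilon/h^2$, obtaining $\tilde\ell_i$ and $\tilde b_i$. Define

$$\tilde\varphi(x)=\min\big\{\tau:\ v\in[0,1]^{r+p+1},\ |\tau-\tilde\ell_i(x)-\tilde b_i^Tv|\le\varepsilon/h\text{ for all }i\big\}.$$

The pair $\tau=\varphi(x)+C_0\varepsilon$, $v=a(x)$ is feasible here. Conversely, every feasible pair has residuals of at most $2\varepsilon/h$ in the unrounded basis equations. Expressing the vector for $y=x$ in the basis gives $\tau\ge\varphi(x)-4\varepsilon$. Thus $|\tilde\varphi-\varphi|\le C_0\varepsilon$ on $[0,1]^n$. If $h\le1/\varepsilon$, there are at most $\varepsilon^{-Ch^2}$ possible functions $\tilde\varphi$.

Now choose the $\xi_k$ independently and uniformly in $[-1,1]$. The cosines are orthogonal on $[0,1]^n$. If $\varphi$ is within $C_0\varepsilon$ of a given $\tilde\varphi$, each $\xi_k$ is therefore confined to a fixed interval of length $C\varepsilon/\eta_k$. For small $\varepsilon$, this event has probability at most

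$$(C\sqrt\varepsilon)^{\nu(\varepsilon)}\le\varepsilon^{\nu(\varepsilon)/4}.$$

We have $\nu(\varepsilon)\to\infty$ and $\nu(\varepsilon)\le\varepsilon^{-1/2}$. Take $r=\lfloor c_0\sqrt{\nu(\varepsilon)}\rfloor$ with $c_0$ small. The union of the above events over all $\tilde\varphi$ then has probability at most $\varepsilon^{\nu(\varepsilon)/8}$. These bounds are summable along $\varepsilon=2^{-i}$. By the Borel–Cantelli lemma, almost surely no model of size $r$ exists for any large $i$. For general $\varepsilon$, use the value $2^{-i}\in[\varepsilon,2\varepsilon)$. □

**Corollary 6.3** *For every $p\ge2$ there are problems (13) for which, for all small $\varepsilon$, every $\varepsilon$-accurate linear model has size*

*(i) $\Omega(L^{(p-1)/2})$, with $\varphi$ real analytic;*

*(ii) $2^{\Omega(\sqrt L)}$, with $\varphi$ of class $C^\infty$;*

*(iii) $\Omega(\varepsilon^{-(p-1)/(4(s+p))})$, with $\varphi$ of class $C^s$, for any given integer $s\ge2$.*

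*Proof* Take $\eta_k$ to be a small multiple of $2^{-|k|}$, of $2^{-\log^2|k|}$ and of $|k|^{-s-p}$, respectively. □

In particular, for $p\ge4$ there is an analytic problem whose linear models grow faster than those of any polynomial problem (1).

## 7 Conclusion

We have shown that a convex multi-objective problem on a box, with analytic data and a Slater point, can be replaced within $\varepsilon$ by one MOLP of size polylogarithmic in $1/\varepsilon$. No curvature condition is needed. For polynomial data the size is almost linear in $\log(1/\varepsilon)$, which is optimal up to iterated logarithms. The same bounds hold for the number of linearizations in Algorithm 5.4. For data that are only infinitely differentiable, the size is $\varepsilon^{-o(1)}$ but need not be polylogarithmic.

The constants in our construction are very large, and we make no claim about running time or numerical behaviour. Smaller constants would be needed for an implementation. We also leave open whether the factor $\log^3L$ can be removed for all convex polynomials, and what the best exponent is for analytic data.

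## References

1. Ararat, Ç., Ulus, F., Umer, M.: Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723 (2023)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Benson, H.P.: An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. J. Global Optim. **13**, 1–24 (1998)
4. Bogomolov, Y., Fiorini, S., Maksimenko, A., Pashkovich, K.: Small extended formulations for cyclic polytopes. arXiv:1401.8138 (2014)
5. Bruna, J., Nagel, A., Wainger, S.: Convex hypersurfaces and Fourier transforms. Ann. Math. **127**, 333–365 (1988)
6. Ehrgott, M., Shao, L., Schöbel, A.: An approximation algorithm for convex multi-objective programming problems. J. Global Optim. **50**, 397–416 (2011)
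7. Françoise, J.-P., Yomdin, Y.: Bernstein inequalities and applications to analytic geometry and differential equations. J. Funct. Anal. **146**, 185–205 (1997)
8. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
9. Hrubeš, P.: On ε-sensitive monotone computations. Comput. Complexity **29** (2020)
10. Löhne, A., Rudloff, B., Ulus, F.: Primal and dual approximation algorithms for convex vector optimization problems. J. Global Optim. **60**, 713–736 (2014)
11. Lubin, M., Yamangil, E., Bent, R., Vielma, J.P.: Extended formulations in mixed-integer convex programming. arXiv:1511.06710 (2015)
12. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)
13. Scheiderer, C.: Second-order cone representation for convex subsets of the plane. arXiv:2004.04196 (2020)
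14. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
15. Schönhage, A., Strassen, V.: Schnelle Multiplikation großer Zahlen. Computing **7**, 281–292 (1971)
16. Wegener, I.: *The Complexity of Boolean Functions*. Wiley–Teubner (1987)
17. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
18. Ye, Q., Xie, W.: Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv:2106.09123 (2021)
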